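\documentclass[a4paper,11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\eps{\varepsilon}
\newcommand\R{\mathbb{R}}
\newcommand\T{\mathbb{T}}
\newcommand\Z{\mathbb{Z}}
\newcommand\cC{\mathcal{C}}
\newcommand\cD{\mathcal{D}}
\newcommand\cH{\mathcal{H}}
\newcommand\cL{\mathcal{L}}
\newcommand\cM{\mathcal{M}}
\newcommand\cS{\mathcal{S}}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}

\title[Controllability of the Serre--Green--Naghdi system]{Small-Time Global Exact Controllability of the One-Dimensional Serre--Green--Naghdi System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
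The Serre--Green--Naghdi system is a fully nonlinear dispersive model of shallow water. Its linearization at rest is the linear symmetric regularized long wave system, which cannot be controlled exactly from a fixed subinterval. We prove that the nonlinear system can. On the one-dimensional torus, over a flat bottom, any two states in $H^s\times H^{s+1}$ ($s\geq1$ an integer) with positive depth and equal mass can be joined exactly, in any positive time, by a force supported in any fixed nonempty open set. The data may be arbitrarily large. When the control is a localized surface pressure, two such states can be joined if and only if they also have the same circulation. On a bounded interval, global exact controllability holds in any time with controls at both ends, and it fails, even locally, if one end is a wall.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting of the Problem}

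The Serre--Green--Naghdi (SGN) system \cite{serre,GN} describes long water waves with no restriction on their amplitude; see \cite{lannes} for its justification. In one dimension and over a flat bottom it reads
\begin{equation}\label{sgn}
\begin{cases}
\partial_th+\partial_x(hu)=0,\\[1mm]
\dot u+g\,\partial_xh-\dfrac1{3h}\,\partial_x\Bigl[h^3\bigl(\partial_x\dot u-2(\partial_xu)^2\bigr)\Bigr]=f,
\end{cases}
\qquad \dot u:=\partial_tu+u\partial_xu .
\end{equation}
Here $h>0$ is the depth, $u$ the mean horizontal velocity, $g>0$ the gravity and $f$ an external force. Linearizing at rest and rescaling the variables, one finds
\begin{equation}\label{srlw}
\begin{cases}
\partial_tu-\partial_t\partial_x^2u-\partial_xv=f,\\
\partial_tv-\partial_xu=0,
\end{cases}
\end{equation}
where $-v$ is the elevation. This is the linear part of the symmetric regularized long wave (SRLW) system of Seyler and Fenstermacher \cite{SF}. After elimination of $v$, it is also that of the improved Boussinesq equation.

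The frequencies $\pm k/\sqrt{1+k^2}$ of \eqref{srlw} accumulate at $\pm1$, so short waves oscillate without travelling. Cerpa and Cr\'epeau \cite{CC} for the improved Boussinesq equation, and Gallego and Montes \cite{GM} for the SRLW system, showed that the linearized boundary control problem is approximately but not spectrally controllable. For the nonlinear equations on the torus they obtained exact controllability of small data, in a sufficiently large time, with a control whose support moves. The same obstruction had been found for the BBM equation by Micu \cite{micu}. It was overcome with moving controls by Rosier and Zhang \cite{RZ}, who treat large data in a time depending on their size. See \cite{CGN} for a recent account.

For water waves with surface tension, Alazard, Baldi and Han-Kwan \cite{ABH} proved exact controllability of small data, in any time, by a localized pressure; see also \cite{zhu,HP}. Those results rest on the controllability of the linearized system, which is not available for \eqref{sgn}. We know of no earlier exact controllability result for \eqref{sgn}, even a local one. We therefore take up the questions of \cite{GM} for this model, without letting the control move.

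\medskip
\emph{\textbf{Problem $\mathcal A$:} Can \eqref{sgn}, posed on the torus, be steered between two given states by a force supported in a fixed open set $\omega$? If so, how long does it take?}

\medskip
\emph{\textbf{Problem $\mathcal B$:} Which states are reachable if the force is $f=-\partial_xp$, where $p$ is a surface pressure supported in $\omega$?}

\medskip
\emph{\textbf{Problem $\mathcal C$:} Is the unforced system on a bounded interval exactly controllable from the boundary?}

\subsection{Main Results and Notations}

Throughout, $s\geq1$ is an integer and $\T=\R/2\pi\Z$. For $\Omega=\T$ or $\Omega=(0,1)$ we set
\[
\cH^s(\Omega)=\bigl\{(h,u)\in H^s(\Omega)\times H^{s+1}(\Omega):\ \inf h>0\bigr\}.
\]

\begin{definition}
Let $f\in L^2(0,T;H^{s-1}(\Omega))$. A \emph{solution} is a pair $(h,u)\in C([0,T];\cH^s(\Omega))$ with $\dot u\in L^2(0,T;H^{s+1}(\Omega))$ that satisfies \eqref{sgn}. It \emph{joins} its value at $t=0$ to its value at $t=T$.
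\end{definition}

\subsubsection{\textbf{Periodic Case}}

On $\T$ a solution is determined by $f$ and its initial value (Proposition \ref{wp}). The mass and the circulation are
\[
\cM(h)=\int_\T h\,dx,\qquad \cC(h,u)=\int_\T\Bigl(u-\frac13h\,\partial_xh\,\partial_xu\Bigr)dx .
\]
The mass is conserved whatever the force. Our answer to Problem $\mathcal A$ is that there is no other obstruction.

\begin{theorem}\label{main}
Let $\omega\subset\T$ be open and nonempty, and let $T>0$. Let $(h_0,u_0)$, $(h_T,u_T)\in\cH^s(\T)$ satisfy $\cM(h_0)=\cM(h_T)$. Then there is $f\in L^2(0,T;H^{s-1}(\T))$, supported in $\omega\times[0,T]$, such that \eqref{sgn} has a solution joining $(h_0,u_0)$ to $(h_T,u_T)$.
\end{theorem}

A surface pressure also conserves the circulation. The next theorem answers Problem $\mathcal B$.

\begin{theorem}\label{pressure}
Let $\omega\subset\T$ be open and nonempty, $T>0$, and $(h_0,u_0)$, $(h_T,u_T)\in\cH^s(\T)$. These states are joined by a solution of \eqref{sgn} with $f=-\partial_xp$, for some $p\in L^2(0,T;H^s(\T))$ supported in $\omega\times[0,T]$, if and only if
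\[
\cM(h_0)=\cM(h_T)\quad\text{and}\quad \cC(h_0,u_0)=\cC(h_T,u_T).
\]
\end{theorem}

In \eqref{sgn} short waves are carried by the fluid, so a fixed actuator becomes a moving one once the fluid flows past it. Accordingly we use Coron's return method, together with the time scaling that he used for the Euler equations \cite{coron96,coronbook}. The closest precedents are Glass's global result for the Camassa--Holm equation \cite{glass} and the local result of \cite{CGW} on hyperbolic systems with a vanishing characteristic speed.

The main difficulty is to find the reference trajectory. The time scaling makes velocity and gravity small, but it does not change the depth. We must therefore set in motion a layer of \emph{arbitrary} shape, pass all of it through $\omega$ without creating a singularity, and do so with a fixed total mass. Our construction uses a maximum principle: without gravity, the pressure stays nonnegative and the depth is a convex function of time along each particle, so compressive flows exist globally. We push the fluid out with a long, thin, uniform stream. In the frame of the stream, the disturbance caused by the collision spreads upstream only over distances $O(\sqrt t)$, so it is eventually swept into $\omega$. Theorem \ref{pressure} is then deduced from Theorem \ref{main} by adding a travelling ripple inside $\omega$ that absorbs the changes of circulation.

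\subsubsection{\textbf{Bounded Case}}

As is customary for the Euler equations \cite{coronbook}, we leave the boundary conditions at a controlled end unspecified; the controls are the traces of the solution. The answer to Problem $\mathcal C$ depends on whether both ends are controlled.

\begin{theorem}\label{twoends}
For every $T>0$, any two states in $\cH^s(0,1)$ are joined by a solution of \eqref{sgn} on $(0,1)\times(0,T)$ with $f=0$.
\end{theorem}

\begin{theorem}\label{wall}
Let $(h,u)$ be a solution of \eqref{sgn} on $(0,1)\times(0,T)$ with $f=0$, $u(0,t)=0$ and initial data in $C^\infty([0,1])$. Then $h(\cdot,T)$ is $C^\infty$ near $x=0$. In particular, with a wall at $x=0$, the system is not locally exactly controllable near rest in $\cH^s(0,1)$, in any time.
\end{theorem}

Section 2 treats the torus: well-posedness, the linearized problem, the reference trajectory, and the proofs of Theorems \ref{main} and \ref{pressure}. Section 3 treats the interval.

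\section{Exact Controllability on a Periodic Domain}

We may assume that $\omega$ is a short arc centered at $0$. Fix $\eta\in(0,\frac12)$ and an even function $\chi\in C_c^\infty(\omega)$ equal to $1$ on $[-4\eta,4\eta]$. We denote by $M$ the common mass of the data. Subscripts $a,t,x,\theta$ denote derivatives.

\subsection{\bf Well-posedness}

Following Ebin and Marsden \cite{EM}, we write the system as an ordinary differential equation in Lagrangian variables. For \eqref{sgn} on the line this was done by Inci \cite{inci}.

Let $H^j_M$ be the Sobolev space of $M$-periodic functions of the mass label $a$, and set
\[
\cD=\bigl\{X:\ X(a)-2\pi a/M\in H^{s+1}_M,\ X_a>0\bigr\},\qquad \cS=\cD\times H^{s+1}_M .
\]
Both sets are open and convex in affine Hilbert spaces.

Given a solution, choose $A(x,t)$ with $A_x=h$ and $A_t=-hu$, and let $X(\cdot,t)$ be the inverse of $A(\cdot,t)$. Then $X_a=1/h$, $X_t=u$ and $X_{tt}=\dot u$, the right-hand sides being evaluated at $x=X(a,t)$. From now on, unless stated otherwise, $h=1/X_a$ is regarded as a function of $(a,t)$. Since $\partial_x=h\partial_a$, system \eqref{sgn} becomes
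\begin{equation}\label{lag}
X_{tt}+\partial_a\Bigl(\frac\gamma2h^2+\frac13h^2h_{tt}\Bigr)=F,
\end{equation}
with $\gamma=g$ and $F(a,t)=f(X(a,t),t)$. We keep the gravity $\gamma\in\R$ as a parameter. As $h_{tt}=2h^3X_{at}^2-h^2X_{att}$, an equivalent form is
\begin{equation}\label{ode}
\cL_XX_{tt}+\partial_a\Bigl(\frac\gamma2h^2+\frac23h^5X_{at}^2\Bigr)=F,\qquad \cL_XV:=V-\frac13(h^4V_a)_a .
\end{equation}

Recall that the orientation-preserving $H^{s+1}$ diffeomorphisms of a circle form a topological group, which acts continuously by composition on $H^j$ for $0\le j\le s+1$; see \cite{IKT}. Hence solutions of \eqref{sgn} correspond, up to a shift of the label, to solutions of \eqref{lag} that take values in $\cD$ and are of class $H^2$ in time.

A \emph{controlled trajectory} is such a solution of \eqref{lag} with
\[
F=\chi(X)G,\qquad G\in L^2(0,T;H^{s-1}_M).
\]
Its force $f$ is supported in $\supp\chi$, and its state is $Z=(X,X_t)\in\cS$. Controlled trajectories can be concatenated. Their class is invariant under
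\begin{equation}\label{sym}
X\mapsto X+2\pi,\qquad X\mapsto X(a+c,t),\qquad X\mapsto-X(-a,T-t).
\end{equation}
When we steer one state to another, we identify $(X,U)$ with $(X+2\pi,U)$.

\begin{proposition}\label{wp}
{\rm(i)} Each $(\gamma,Z_0,G)\in\R\times\cS\times L^2(0,T;H^{s-1}_M)$ determines a unique maximal controlled trajectory with initial state $Z_0$. The set of triples for which it exists on $[0,T]$ is open, and on this set $Z(T)$ is a $C^1$ function of the triple. The same holds backward in time.

{\rm(ii)} Two solutions of \eqref{sgn} on $\T$ with the same $f$ and the same initial value coincide.
\end{proposition}

\begin{proof}
(i) By the Lax--Milgram theorem, $\cL_X:H^1_M\to H^{-1}_M$ is invertible. If $\cL_XV\in H^{s-1}_M$, the identity $(h^4V_a)_a=3(V-\cL_XV)$ gives inductively $V\in H^{s+1}_M$. So $\cL_X:H^{s+1}_M\to H^{s-1}_M$ is an isomorphism, and it depends smoothly on $X$ because $H^s_M$ is an algebra.

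Thus \eqref{ode} expresses $X_{tt}\in H^{s+1}_M$ as a smooth function of $(\gamma,Z,G)$, affine in $G$. Picard's theorem gives existence and uniqueness. The other assertions follow from the implicit function theorem applied to the integral equation, whose linearization is a Volterra equation.

(ii) Let $X,\tilde X$ correspond to the two solutions, with the same initial state, and let $f_1$ be a primitive of $f$ in $x$. Then
\[
f(X)-f(\tilde X)=h\,\partial_a\bigl[f_1(X)-f_1(\tilde X)\bigr]+(h-\tilde h)f(\tilde X)\tilde X_a .
\]
Integration along the segment from $\tilde X$ to $X$ bounds the bracket in $L^2$ by $C\|f\|_{L^2}\|X-\tilde X\|_{L^\infty}$. The last term is bounded in $L^1$ by $C\|f\|_{L^2}\|X-\tilde X\|_{H^1}$. Subtracting the equations \eqref{ode} and estimating in $H^{-1}_M$, we find that $V=X-\tilde X$ satisfies
\[
\|V_{tt}\|_{H^1}\le C\bigl(1+\|f\|_{L^2}+\|\tilde X_{tt}\|_{H^2}\bigr)\bigl(\|V\|_{H^1}+\|V_t\|_{H^1}\bigr).
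\]
Gronwall's lemma gives $V=0$.
\end{proof}

Particles on which no force acts keep their regularity.

\begin{lemma}\label{smooth}
Let $J$ be a compact interval, and let $X\in H^2(0,T;H^{s+1}(J))$, with $X_a>0$, solve \eqref{lag} with $F=0$. If $X(\cdot,0)$ and $X_t(\cdot,0)$ are in $C^\infty(J)$, then $X\in H^2(0,T;H^j(J))$ for all $j$.
\end{lemma}

\begin{proof}
Set $Q=\frac\gamma2h^2+\frac13h^2h_{tt}$, so that
\[
Q_{aa}=-(1/h)_{tt},\qquad h_{tt}=3Qh^{-2}-3\gamma/2 .
\]
Suppose that $h\in H^2(0,T;H^j(J))$ for some $j\ge1$. The first identity gives $Q\in L^2(0,T;H^{j+2}(J))$. The second is then a differential equation for $h$ in $H^{j+2}(J)$. Since $h$ and $1/h$ are bounded, Moser's estimate gives
\[
\|Qh^{-2}\|_{H^{j+2}}\le C\|Q\|_{H^{j+2}}(1+\|h\|_{H^{j+2}}).
\]
By Gronwall's lemma, $h\in H^2(0,T;H^{j+2}(J))$. We conclude by induction.
\end{proof}

\subsection{\bf The Linear System along a Rigid Translation}

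When $\gamma=0$, the rigid translation $X_0(a)+t$ solves \eqref{lag} with $F=0$, for every $X_0\in\cD$.

\begin{lemma}\label{local}
For every $X_0\in\cD$ there is $r=r(X_0)>0$ with the following property. If $|\gamma|<r$ and $Z,Z'$ are at distance less than $r$ from $(X_0,1)$, then a controlled trajectory steers $Z$ to $Z'$ in time $2\pi$. The same $r$ works for all the shifts $X_0(\cdot+c)$.
\end{lemma}

\begin{proof}
The linearization of \eqref{ode} with respect to $G$ along $X_0+t$ is
\[
\cL_{X_0}V_{tt}=\chi(X_0(a)+t)\,G,\qquad V(0)=V_t(0)=0 .
\]
This is a moving control problem. With $e(t)=(2\pi-t,1)^{\top}$, its solution satisfies
\[
\bigl(\cL_{X_0}V(2\pi),\ \cL_{X_0}V_t(2\pi)\bigr)^{\top}=\int_0^{2\pi}\chi(X_0+t)\,G\,e(t)\,dt .
\]
The matrix $\Gamma(x)=\int_0^{2\pi}\chi(x+t)^2e(t)e(t)^{\top}dt$ is smooth and positive definite on $\T$. For $z\in(H^{s-1}_M)^2$, the control
\[
G=\chi(X_0+t)\,e(t)^{\top}\Gamma(X_0)^{-1}z
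\]
makes the integral equal to $z$. So the derivative of the final state with respect to $G$ has a bounded right inverse. The lemma follows from Proposition \ref{wp}, the implicit function theorem and \eqref{sym}.
\end{proof}

\begin{lemma}\label{chain}
Let $X_1,X_2\in\cD$. There are $r,T'>0$ such that, for $|\gamma|<r$, every state within $r$ of $(X_1,1)$ can be steered in time $T'$ to every state within $r$ of $(X_2,1)$.
\end{lemma}

\begin{proof}
Cover the segment from $(X_1,1)$ to $(X_2,1)$ by finitely many of the open balls of Lemma \ref{local}. Cut it into $n$ closed pieces, each contained in one ball. Then apply that lemma $n$ times, so that $T'=2\pi n$.
\end{proof}

\subsection{\bf A Piston Problem}\label{pistonsec}

We now prepare the passage from rest to a rigid translation, with $\gamma=0$. Fix $X_0\in\cD$ and shift the label so that $X_0(0)=0$. Put $L=2\pi-\eta$ and define $m\in(0,M)$ by $X_0(m)=L$. For $\delta>0$ write $m_1=m+\delta$ and $\delta'=\delta(L+1)$. We fix $\delta$ so small that
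\begin{equation}\label{delta}
\delta X_0'\le1,\qquad \delta'<1,\qquad m_1+\delta'+\sqrt{2m_1\delta'}<M .
\end{equation}
Let $W\in C^\infty(\R)$ be nonincreasing, with $W=1$ on $(-\infty,-\delta]$ and $W=0$ on $[0,\infty)$. Define $Y_0$ by
\[
Y_0(0)=0,\qquad Y_0'=(1-W)X_0'+W/\delta .
\]
Then $0<Y_0'\le1/\delta$, $Y_0=X_0$ on $[0,m]$, and
\[
Y_0(a)=y_0+(a+\delta)/\delta\quad\text{for }a\le-\delta,\qquad\text{where } y_0\in[-1,0).
\]
With initial velocity $W$, this describes a stream of depth $\delta$ and speed $1$ about to hit the given fluid.

Let $T_0>0$ be a large parameter, $N=\delta T_0+2$ and $I=[-N,m]$. On $I$ we consider the following problem for the depth $\rho$ and the pressure $P$:
\begin{equation}\label{piston}
\begin{cases}
\rho_{tt}=3P\rho^{-2},\\
-P_{aa}+3P\rho^{-4}=2\rho_t^2\rho^{-3},\\
P_a(-N,t)=0,\quad P(m,t)=0,\\
\rho(\cdot,0)=1/Y_0',\quad \rho_t(\cdot,0)=-W'/(Y_0')^2 .
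\end{cases}
\end{equation}
The position $Y$ is defined by
\[
Y_{tt}=-P_a,\qquad Y(\cdot,0)=Y_0,\qquad Y_t(\cdot,0)=W .
\]
The first two equations of \eqref{piston} give $(1/\rho)_{tt}=-P_{aa}$, whence $Y_a=1/\rho$. Thus $Y$ solves \eqref{lag} on $I$ with $\gamma=0$ and $F=0$. Its left end is a piston of speed $1$, and its right end is free.

\begin{lemma}\label{global}
Problem \eqref{piston} has a global solution, with $Y\in C^2([0,\infty);H^{s+1}(I))$ and
\[
P\ge0,\qquad\rho_t\ge0,\qquad\rho\ge\delta,\qquad0\le Y_t\le1 .
\]
\end{lemma}

\begin{proof}
The elliptic problem determines $P\in H^{s+2}(I)$ as a smooth function of $(\rho,\rho_t)\in H^s(I)^2$ with $\rho>0$. So there is a local solution.

The maximum principle gives $P\ge0$. Hence $\rho_{tt}\ge0$, $\rho_t\ge0$ and $\rho\geq\delta$, and $Y_{at}=-\rho_t\rho^{-2}\le0$. At the left end $Y_t=1$. At the right end $Y_t(m,0)=0$ and $Y_{tt}=-P_a\ge0$, because $P\geq0$ vanishes there. Therefore $0\le Y_t\le1$.

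The energy $E=\int_I[(Y_t-1)^2+\frac13\rho_t^2]\,da$ is constant, since
\[
E'=-2\bigl[(Y_t-1)P\bigr]_{-N}^m+2\int_IP\,(Y_{at}+\rho_t\rho^{-2})\,da=0 .
\]
From $-P_{aa}\le2\delta^{-3}\rho_t^2$ and the boundary conditions we get $-P_a\le6\delta^{-3}E$, and then $P\le6\delta^{-3}E|I|$. So $P$, $\rho$, $1/\rho$ and $\rho_t$ are bounded on bounded time intervals.

Put $n(t)=\|\rho\|_{H^s}+\|\rho_t\|_{H^s}$. On such intervals Moser's estimate gives
\[
\|P\|_{H^{j+2}}\le C(1+n+\|P\|_{H^j}),\qquad 0\le j\le s .
\]
Hence $\|P\|_{H^s}\le C(1+n)$ and $\|\rho_{tt}\|_{H^s}\le C(1+n)$. By Gronwall's lemma the solution is global.
\end{proof}

For $0\le t\le T_0$ we have $Y(-N,t)=Y_0(-N)+t<0$ and $Y(m,t)\ge L$. So there are unique labels $a_-(t)<a_+(t)$ with $Y(a_-,t)=0$ and $Y(a_+,t)=L$. The next lemma says that the window $[0,L]$ always contains less mass than the torus does.

\begin{lemma}\label{mass}
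For $0\le t\le T_0$ we have $a_+(t)-a_-(t)<M$.
\end{lemma}

\begin{proof}
Consider the lag $\ell=Y_0+t-Y$. By Lemma \ref{global}, $\ell\ge0$ and
\[
0\le\ell_a=1/\rho(\cdot,0)-1/\rho\le1/\delta .
\]
Moreover $\int_I\ell_{tt}\,da=-P(-N,t)\le0$, and $\int_I\ell_t(a,0)\,da=\int_I(1-W)\,da\le m_1$. Therefore
\begin{equation}\label{lagint}
\int_I\ell\,da\le m_1t .
\end{equation}

From $\ell(a_-,t)\ge0$ we get $a_-\ge-\delta-\delta t$. Write
\[
b=\min(a_+,-\delta)=-\delta-\beta,\qquad y=\delta t-\beta-\delta' .
\]
Then $\beta\ge0$ and $b-a_-\le y+\delta'$. Since $Y(b,t)\le L$, we also have $\ell(b,t)\ge y/\delta$.

Suppose that $y>0$. Then $\ell\ge y/\delta$ on $[b,m]$, and $\ell\ge(y-b+a)/\delta$ on $[b-y,b]\subset I$. Hence \eqref{lagint} gives $(m_1+\beta)y+y^2/2\le m_1(y+\beta+\delta')$, that is,
\[
\beta(y-m_1)+y^2/2\le m_1\delta' .
\]
Whatever the sign of $y$, we conclude as follows. If $\beta=0$, then $a_+-b\le m_1$ and $y\le\sqrt{2m_1\delta'}$. If $\beta>0$, then $a_+=b$ and $y\le\max(m_1,\sqrt{2m_1\delta'})$. In both cases $a_+-a_-\le m_1+\delta'+\sqrt{2m_1\delta'}$, which is less than $M$ by \eqref{delta}.
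\end{proof}

We show next that, at time $T_0$, the window contains an almost undisturbed stream.

\begin{lemma}\label{decay}
Let $Y_*(a)=y_0+1+a/\delta$. As $T_0\to\infty$,
\[
Y(\cdot-\delta T_0,T_0)\to Y_*\quad\text{and}\quad Y_t(\cdot-\delta T_0,T_0)\to1\qquad\text{in }C^{s+1}([-1,1]).
\]
\end{lemma}

\begin{proof}
All constants in this proof are independent of $T_0$.

\emph{Step 1: decay of the pressure.} Set
\[
\Theta(a,t)=\int_0^t(t-t')P(a,t')\,dt'\ge0 .
\]
Then $\Theta_a=\ell-t(1-W)$ and $\Theta(m,t)=0$, so $\Theta\le m_1t$ on $I$. On $[-N,-\delta]$ we have
\[
\Theta_a=\ell\ge0,\qquad\Theta_{aa}=1/\delta-1/\rho .
\]
On this interval $\rho=\delta$ and $\rho_t=0$ initially, and $(\rho^3)_{tt}=9P+6\rho\rho_t^2\ge9P$. Thus $\rho^3\ge\delta^3+9\Theta$. By concavity,
\[
\Theta_{aa}\ge\delta^{-1}-(\delta^3+9\Theta)^{-1/3}\ge\kappa\min(\Theta,1),\qquad\kappa:=\delta^{-1}-(\delta^3+9)^{-1/3}>0 .
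\]
Put $d=\sqrt{2/\kappa}$. Since $\Theta$ is nondecreasing in $a$ there, Taylor's formula gives
\[
\Theta(a+jd,t)\ge\Theta(a,t)+j^2\min(\Theta(a,t),1)
\]
for real $j\ge0$ with $-N\le a\le a+jd\le-\delta$. The choice $j=\sqrt{m_1t}$ shows that $\Theta<1$ for $a\le-\delta-d\sqrt{m_1t}$. The choice $j=1$ shows that, in this region, $\Theta$ is at least halved at each step of length $d$ to the left. Hence
\[
\Theta(a,t)\le2^{\,1+\sqrt{m_1t}+(a+\delta)/d}\qquad\text{for }-N\le a\le-\delta-d\sqrt{m_1t}.
\]

Let $J=[-\delta T_0-1,-\delta T_0+1]$ and $|w|_q=\sup_{a\in J}\|w(a,\cdot)\|_{L^q(0,T_0)}$. Call a quantity \emph{negligible} if it is $O(e^{-cT_0})$ for some $c>0$. Since $|P|_1\le\sup_J\Theta(\cdot,T_0+1)$, we have shown that $|P|_1$ is negligible.

\emph{Step 2: derivatives.} For large $T_0$ we have $J\subset[-N,-\delta]$, so the solution is smooth in $a$ on $J$ by Lemma \ref{smooth}. We claim that, for every $k\ge0$, the quantities
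\[
|\partial_a^k(\rho-\delta)|_\infty,\qquad|\partial_a^k\rho_t|_\infty,\qquad|\partial_a^jP|_1\quad(j\le k+2)
\]
are negligible.

For $k=0$, the first equation of \eqref{piston} gives the claim for $\rho-\delta$ and $\rho_t$, and the second gives it for $P_{aa}$. Taylor's formula on $J$ gives $|P_a|_1\le C(|P|_1+|P_{aa}|_1)$.

Let $k\ge1$ and assume the claim up to $k-1$. Then
\[
\partial_a^k\rho_{tt}=-6P\rho^{-3}\partial_a^k\rho+R,
\]
where $R$ is a sum of terms $\partial_a^jP$, $j\le k$, with bounded coefficients. As the initial data vanish,
\[
|\partial_a^k\rho|_\infty\le T_0|\partial_a^k\rho_t|_\infty\le T_0\bigl(6\delta^{-3}|P|_1|\partial_a^k\rho|_\infty+|R|_1\bigr).
\]
For large $T_0$ the first term on the right is absorbed, so both norms are negligible. Differentiating the elliptic equation $k$ times, we see that $|\partial_a^{k+2}P|_1$ is negligible too. This proves the claim.

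Finally, $Y_t-1=-\int_0^tP_a\,dt'$ on $J$. So $Y_t-1$ and $Y-Y_0-t$ are negligible in every $C^k(J)$ for $t\le T_0$. It remains to note that $Y_0(a-\delta T_0)+T_0=Y_*(a)$.
\end{proof}

\subsection{\bf Nonlinear System}

We now transplant the piston flow to the torus.

\begin{proposition}\label{start}
Let $\gamma=0$. For every $X_0\in\cD$ there is $X_1\in\cD$ such that a controlled trajectory steers $(X_0,0)$ to $(X_1,1)$ in some finite time.
\end{proposition}

\begin{proof}
We keep the notation of Subsection \ref{pistonsec}.

\emph{Step 1: gluing.} Fix $\psi\in C_c^\infty(\eta,L-\eta)$ with $0\le\psi\le1$ and $\psi=1$ on $[2\eta,L-2\eta]$. Choose a smooth map $\sigma:[0,T_0]\to[0,T_0]$ with
\[
|\sigma(t)-t|\le\eta,\qquad\sigma(0)=0,\qquad\sigma(T_0)=T_0,\qquad\sigma'(T_0)=0 .
\]
Choose also a positive $q\in C^\infty([0,T_0];H^s_M)$ with $q=X_0'$ near $t=0$ and $q=1$ near $t=T_0$.

Set $\varphi(a,t)=\psi(Y(a,\sigma(t)))$, extended by zero outside $I$. By Lemma \ref{mass}, $\varphi(\cdot,t)$ is supported in an interval of length less than $M$. Since $0\le Y_t\le1$, we have $0<Y(a,t)<L$ on this support, and $\varphi=1$ on
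\[
K(t)=\{a\in I:\ 3\eta\le Y(a,t)\le L-3\eta\}.
\]
Write $w^\sharp(a)=\sum_{n\in\Z}w(a+nM)$ and define
\begin{equation}\label{glue}
\tau=(\varphi Y_a)^\sharp+\lambda(t)(1-\varphi^\sharp)q,\qquad
\lambda(t)=\frac{2\pi-\int_I\varphi Y_a\,da}{\int_0^M(1-\varphi^\sharp)q\,da}.
\end{equation}
Here $0\le\varphi^\sharp\le1$, $\varphi^\sharp(\cdot,t)\not\equiv1$, and $\int_I\varphi Y_a\,da\le L<2\pi$. Hence $\lambda>0$, and $\tau\in C^2([0,T_0];H^s_M)$ is positive, has integral $2\pi$ over a period, and equals $Y_a$ on $K(t)$.

Let $X(\cdot,t)$ be the primitive of $\tau(\cdot,t)$ that equals $Y(\cdot,t)$ on $K(t)$. Locally in time we can write $X=Y(a_0,t)+\int_{a_0}^a\tau$ with $a_0$ fixed, so $X\in C^2([0,T_0];\cD)$.

Define $F\in C([0,T_0];H^{s-1}_M)$ by \eqref{lag}. It vanishes on $K(t)+M\Z$. Every other label satisfies $X\in(L-3\eta,2\pi+3\eta)+2\pi\Z$, where $\chi=1$. Thus $F=\chi(X)F$, and $X$ is a controlled trajectory.

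\emph{Step 2: the initial state.} The support of $\varphi(\cdot,0)$ lies in $(0,m)$, where $Y_0=X_0$ and $W=0$. Hence, at $t=0$, the time derivatives of $\varphi$, $\varphi Y_a$ and $q$ vanish, and $\lambda=1$. So $\tau=X_0'$ and $\tau_t=0$. Comparing with $Y$ on $K(0)$, we see that the initial state is $(X_0,0)$.

\emph{Step 3: the final state.} At $t=T_0$ we have $\varphi_t=0$, $q=1$ and $q_t=0$. By \eqref{delta}, $Y_*(-1)<0$ and $Y_*(1)>L$. Put $\varphi_*=\psi(Y_*)$. After the shift $a\mapsto a-\delta T_0$, Lemma \ref{decay} shows that
\[
\varphi\to\varphi_*,\qquad\varphi Y_a\to\varphi_*/\delta,\qquad(\varphi Y_a)_t\to0
\]
in $H^s(\R)$ as $T_0\to\infty$, with supports in $[-1,1]$. Note that $\delta L<M$. By \eqref{glue}, $\tau_t\to0$ and
\[
\tau\to\frac{\varphi_*^\sharp}{\delta}+\frac{2\pi-\int\psi}{M-\delta\int\psi}\,(1-\varphi_*^\sharp)>0
\]
in $H^s_M$. Since $X=Y$ on $K(t)$, the shifted final state converges in $\cS$ to $(X_*,1)$, for some $X_*\in\cD$ independent of $T_0$.

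Fix $T_0$ so large that the distance is less than $r(X_*)$. Lemma \ref{local} then steers the final state to $(X_*(\cdot+\delta T_0),1)$.
\end{proof}

\subsection*{\bf Proof of Theorem \ref{main}}

Let $(X_0,U_0)$ and $(X_T,U_T)$ be any two states in $\cS$. For $\gamma=0$, Proposition \ref{start} gives a control $G_1$ steering $(X_0,0)$ to some $(X_1,1)$. Apply the same proposition to $-X_T(-\,\cdot)$ and use the last symmetry in \eqref{sym}. This gives a control $G_2$ steering some $(X_2,1)$ to $(X_T,0)$.

Now let $\gamma=\eps^2g$. Apply $G_1$ forward from $(X_0,\eps U_0)$, and $G_2$ backward from $(X_T,\eps U_T)$. By Proposition \ref{wp}, both trajectories exist for small $\eps$, and their other endpoints tend to $(X_1,1)$ and $(X_2,1)$ as $\eps\to0$. Lemma \ref{chain} connects these endpoints. So for $0<\eps<\eps_0$ there is a controlled trajectory $X^\eps$ from $(X_0,\eps U_0)$ to $(X_T,\eps U_T)$, whose duration $T_*$ does not depend on $\eps$.

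Let $G^\eps$ be its control. Then $X(a,t)=X^\eps(a,t/\eps)$ is a controlled trajectory with gravity $g$ and control $\eps^{-2}G^\eps(a,t/\eps)$. It steers $(X_0,U_0)$ to $(X_T,U_T)$ in time $\eps T_*$. Thus any two states are joined in every sufficiently small time.

For a given $T$, steer the initial state to the equilibrium $(2\pi a/M,0)$ in a time less than $T/2$. Wait there, and then steer it to the target during a final interval shorter than $T/2$. Returning to Eulerian variables completes the proof. \hfill$\square$

\subsection{\bf Control by a Surface Pressure}

The circulation is a known invariant of the unforced system \cite{GKK}. In Lagrangian variables it is
\begin{equation}\label{circ}
\cC=\int_0^M\Bigl(X_aX_t+\frac13h_ah_t\Bigr)da=\langle\mu(X),X_t\rangle,\qquad
\mu(X):=\cL_XX_a=X_a+\frac19(h^3)_{aa}.
\end{equation}
The map $\mu:\cD\to H^{s-2}_M$ is smooth, and $\mu'(X)V=\partial_a\cL_XV$.

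\begin{lemma}\label{kelvin}
Along any solution, $\frac{d}{dt}\cC=\int_\T f\,dx$.
\end{lemma}

\begin{proof}
Since $\cL_X$ is symmetric and $h^2X_{aa}=-h_a$, equation \eqref{ode} gives
\[
\langle\mu(X),X_{tt}\rangle=\int_0^MFX_a\,da-\frac23\int_0^Mh^3h_aX_{at}^2\,da .
\]
On the other hand,
\[
\langle\partial_a\cL_XX_t,X_t\rangle=\frac13\int_0^MX_{at}(h^4X_{at})_a\,da=\frac23\int_0^Mh^3h_aX_{at}^2\,da .
\]
The sum of the two expressions is $\int_\T f\,dx$.
\end{proof}

A force supported in a compact arc is of the form $-\partial_xp$, with $p$ supported in that arc, exactly when its mean vanishes. We therefore have to modify a controlled trajectory inside $\omega$ so that $\cC$ becomes constant. This is a nonholonomic constraint, and we meet it by the classical device of running quickly around small loops, as in the Chow--Rashevskii theorem.

\subsection*{\bf Proof of Theorem \ref{pressure}}

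Necessity follows from the conservation of mass and Lemma \ref{kelvin}. For the converse, let $\cC_0$ be the common circulation. Let $\Lambda\subset\omega$ be a compact arc containing $\supp\chi$, and let $\omega_1,\omega_2\subset\Lambda$ be disjoint nonempty open arcs.

\emph{Step 1: preparation of the endpoints.} Call $X\in\cD$ \emph{regular} if $\langle\mu(X),V\rangle\ne0$ for some smooth $M$-periodic $V$ supported in $X^{-1}(\omega_1)$. We claim that, from any state $(X_0,U_0)$, a pressure supported in $\omega_1$ leads to a regular configuration in an arbitrarily short time.

Take a nonzero $p\in C_c^\infty(\omega_1)$, and a smooth $V$ supported in $X_0^{-1}(\omega_1)$ with $\int_0^M\partial_a[p'(X_0)]\,V\,da\neq0$. For each of the forces $F=0$ and $F=-p'(X)$, equation \eqref{ode} is a smooth differential equation on $\cS$. Since $\mu'(X)X_{tt}=\partial_a\cL_XX_{tt}$, the second derivatives at $t=0$ of the two functions $\langle\mu(X(t)),V\rangle$ differ by the above integral. So one of these functions is nonzero at arbitrarily small positive times, which proves the claim. The same argument applies backward from the target.

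We may therefore assume that both endpoints are regular. Follow the free flow for a short time $3t_1$, forward from the first and backward from the second. Connect the resulting states as in the proof of Theorem \ref{main}. We obtain a controlled trajectory $X$ on $[0,T]$, and smooth functions $V_0,V_1$, with the following properties on $I_0=[0,3t_1]$ and $I_1=[T-3t_1,T]$:
\[
D(t):=\cC(t)-\cC_0=0,\qquad X(\supp V_i,t)\subset\omega_1,\qquad\langle\mu(X(t)),V_i\rangle\ne0\qquad(t\in I_i).
\]
If $D\equiv0$ on $[0,T]$ we are done, so assume that $D\not\equiv0$.

\emph{Step 2: a travelling ripple.} In this step $(h,u)$ are the Eulerian fields of $X$. Fix a nonzero $\alpha\in C_c^\infty(\omega_2)$ and put
\[
w(t)=\frac16\int_\T h^2\alpha^2dx>0 .
\]
Choose $\zeta\in C_c^\infty(3t_1,T-3t_1)$ with $\zeta\ge0$ and $\int\zeta D/w\,dt\ne0$. Choose $r_0\in C_c^\infty(0,T)$ with $0\le r_0\le1$ and $r_0=1$ on $[t_1,T-t_1]$. For a parameter $\nu\in[0,1]$ let $r=r_0(1+\nu\zeta)^{-1/2}$. For small $\eps>0$, a large integer $k$ and a phase $\theta(t)$, set
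\[
\Phi(x,t)=x+\eps\,r(t)\,k^{-2}\alpha(x)\sin(kx-\theta(t)).
\]
By \eqref{circ}, the circulation of the motion $\Phi(X(a,t),t)$ is
\[
\int_\T\Bigl[(\Phi_t+u\Phi_x)\Phi_x-\frac13\Bigl(\frac h{\Phi_x}\Bigr)_x\Bigl(\frac{hu_x}{\Phi_x}+\frac{h(\Phi_{xt}+u\Phi_{xx})}{\Phi_x^2}\Bigr)\Bigr]dx .
\]
This is affine in $\theta'$, and we write it as $\cC(t)+B(t,\theta)+A(t,\theta)\theta'$. The coefficients are $2\pi$-periodic in $\theta$.

The function $\Phi-x$, and its time derivative at fixed $\theta$, are $O(\eps)$ in $C^2(\T)$. Hence $B=O(\eps)$, uniformly in $t,\theta,\nu,k$. Moreover $B$ vanishes near $t=0$ and $t=T$, and it does not depend on $\nu$ on $I_0\cup I_1$. Next,
\[
A=\int_\T\Bigl[\Phi_\theta\Phi_x-\frac{hh_x\Phi_{x\theta}}{3\Phi_x^3}+\frac{h^2\Phi_{xx}\Phi_{x\theta}}{3\Phi_x^4}\Bigr]dx,
\]
so that
\[
kA=-\frac{\eps r}3\int_\T hh_x\alpha\sin(kx-\theta)\,dx-\frac{\eps^2r^2}3\int_\T h^2\alpha^2\sin^2(kx-\theta)\,dx+O(k^{-1}).
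\]
The Riemann--Lebesgue lemma is uniform on compact subsets of $L^1(\T)$. Therefore, for fixed $\eps$,
\begin{equation}\label{Alimit}
kA\to-\eps^2r^2w\quad\text{as }k\to\infty,\ \text{uniformly in }t,\theta,\nu .
\end{equation}

\emph{Step 3: switching the ripple on and off.} We look for the new trajectory in the form
\[
\tilde X=\Phi(X,t)+\xi_0(t)V_0+\xi_1(t)V_1,\qquad\supp\xi_i\subset I_i .
\]
The integrand in \eqref{circ} is local, and the three perturbations have disjoint supports. So the circulation of $\tilde X$ equals $\cC_0$ if and only if
\begin{equation}\label{constraint}
A(t,\theta)\theta'+B(t,\theta)+S_0(t)+S_1(t)+D(t)=0,
\end{equation}
where
\[
S_i=\langle\mu(X+\xi_iV_i),X_t+\xi_i'V_i\rangle-\langle\mu(X),X_t\rangle .
\]

On $I_0$ consider the equation $S_0=-B(t,0)$, with $\xi_0(0)=0$. Since $\langle\mu(X),V_0\rangle\ne0$, it can be solved for $\xi_0'$ as long as $\xi_0$ is small, and it gives $|\xi_0'|\le C(\eps+|\xi_0|)$. For small $\eps$ the solution exists on $I_0$, vanishes near $t=0$, and is $O(\eps)$ in $C^1$, uniformly in $k$. We multiply it by a fixed cutoff equal to $1$ on $[0,2t_1]$ and to $0$ near $3t_1$, and keep the name $\xi_0$. We define $\xi_1$ in the same way, backward from $T$.

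Then $S_0+S_1=O(\eps)$ on $[0,T]$, uniformly in $k$. Furthermore, every constant $\theta\in2\pi\Z$ solves \eqref{constraint} on $[0,2t_1]\cup[T-2t_1,T]$.

\emph{Step 4: closing the phase.} By \eqref{Alimit}, $A$ does not vanish for $t\in[t_1,T-t_1]$ when $k$ is large. On this interval \eqref{constraint} is a scalar differential equation, smooth and periodic in $\theta$. Let $\theta_\nu$ be its solution with $\theta_\nu(t_1)=0$. It depends continuously on $\nu$, and
\[
\frac{\eps^2}k\,\theta_\nu(T-t_1)=\int_{t_1}^{T-t_1}(1+\nu\zeta)\frac Dw\,dt+O(\eps)+o(1).
\]
Here the constant in $O(\eps)$ does not depend on $k$, and $o(1)\to0$ as $k\to\infty$ for fixed $\eps$.

Recall that $\int\zeta D/w\,dt\neq0$. Taking $\eps$ small and then $k$ large, we get $|\theta_1(T-t_1)-\theta_0(T-t_1)|>2\pi$. Hence $\theta_\nu(T-t_1)\in2\pi\Z$ for some $\nu\in[0,1]$. By uniqueness, this $\theta_\nu$ is constant on $[t_1,2t_1]$ and on $[T-2t_1,T-t_1]$. Extended by these constants, it solves \eqref{constraint} on all of $[0,T]$.

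The right-hand sides of the equations for $\xi_i$ and $\theta$ depend smoothly on $(X,X_t)$, which is $H^1$ in time. Thus $\xi_0$, $\xi_1$, and then $\theta$, belong to $H^2(0,T)$. So $\tilde X$ is $H^2$ in time, and it takes values in $\cD$ because $\eps$ is small. It equals $X$ near $t=0$ and $t=T$, and wherever $X\notin\Lambda$.

The force $f\in L^2(0,T;H^{s-1}(\T))$ that $\tilde X$ defines through \eqref{lag} is therefore supported in $\Lambda$. It has zero mean by Lemma \ref{kelvin}. Hence $f=-\partial_xp$, with $p\in L^2(0,T;H^s(\T))$ supported in $\Lambda$. \hfill$\square$

\section{Controllability on a Bounded Interval}

\subsection{\bf Exact Controllability from Both Ends}

This case follows from the periodic one by restriction.

\subsection*{\bf Proof of Theorem \ref{twoends}}

Extend both states to elements of $\cH^s(\T)$. Adding to one of the depths a nonnegative smooth function supported outside $[0,1]$, we may assume that the masses are equal. Apply Theorem \ref{main} with $\omega=(2,3)$, and restrict the solution to $(0,1)$. \hfill$\square$

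\subsection{\bf Lack of Controllability}

The particles next to a wall never leave the interval, so they keep their regularity.

\subsection*{\bf Proof of Theorem \ref{wall}}

Since $u(0,t)=0$, the function $A(x,t)=\int_0^xh(y,t)\,dy$ satisfies $A_t=-hu$. Let
\[
m_0=\min_{0\le t\le T}A(1,t)>0 .
\]
The inverse $X(\cdot,t)$ of $A(\cdot,t)$ is defined on $J=[0,m_0]$ for all $t\in[0,T]$. There it solves \eqref{lag} with $F=0$ and smooth initial data. By Lemma \ref{smooth}, $X(\cdot,T)\in C^\infty(J)$. Hence $h(\cdot,T)$ is smooth on $[0,X(m_0,T)]$.

Every neighborhood of a rest state in $\cH^s(0,1)$ contains states whose depth is smooth in no neighborhood of $x=0$. None of them can be reached from rest. \hfill$\square$

\begin{remark}
The large motions used in Section 2 cannot be avoided. Suppose that $\overline\omega\neq\T$, and that a solution with force supported in $\omega$ joins a rest state to a state whose depth is smooth on no interval. By Lemma \ref{smooth}, every particle meets $\overline\omega$. Hence
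\[
\int_0^T\|u(t)\|_{L^\infty}\,dt\ \ge\ \max_{x\in\T}\operatorname{dist}(x,\omega)>0,
\]
however close the target is to rest.

For the linear system \eqref{srlw} such targets are out of reach. Outside $\overline\omega$ one has $(v_{tt}+v)_{xx}=v_{tt}$, and the induction of Lemma \ref{smooth} shows that $v$ remains smooth there.
\end{remark}

\end{document}
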